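# Unit-Capacity Minimum-Cost Circulation with Relative Cost Errors Is Equivalent to Stable Marriage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel complexity of the minimum-cost circulation problem with unit capacities and binary costs has been open since the 1980s. We determine it when each cost may be changed by a fraction ε of its own magnitude, where 1/ε is polynomially bounded. Finding a circulation that is optimal after such a change is complete for CC, the class of problems reducible to stable marriage. Hence it is not P-hard unless CC = P. The algorithm is deterministic and uses two rounds of auctions, however many orders of magnitude the costs span. It is exact for lexicographic costs, so the lexicographically first perfect matching problem in bipartite graphs is CC-complete. It is also exact for almost all cost vectors with prescribed signs and exponents, if the mantissas are sufficiently long. With binary capacities the approximate problem is P-hard, even if the capacities may be perturbed too. The exact unit-capacity problem for arbitrary binary costs remains open.

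Additional Key Words and Phrases: Assignment problem, auction, backward error, comparator circuit, minimum-cost flow, parallel complexity, stable marriage

## 1. Introduction

The *minimum-cost circulation problem* asks for a cheapest flow that respects the arc capacities of a network and is conserved at every vertex. With unit capacities it is equivalent to the assignment problem. We write n for the number of vertices, m for the number of arcs, and C for the largest absolute value of a cost. Input costs are integers.

For polynomially bounded data the problem can be solved sequentially in almost linear time [5]. Its parallel complexity is understood at two extremes. If the capacities are written in binary, even the maximum flow problem is P-complete [12]. If both capacities and costs are written in unary, the problem is in RNC [15, 17]. The case of unit capacities and binary costs was left open by that work, and weighted matching with binary weights is among the open problems collected by Greenlaw, Hoover, and Ruzzo [13].

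The known lower bound comes from the class CC of Mayr and Subramanian [16]. This class lies between NL and P. Its complete problems include stable marriage and lexicographically first maximal matching [6, 16, 20], and Cook, Filmus, and Lê [6] give evidence that it is incomparable with NC. Using powers of two as weights turns lexicographically first maximal matching into an assignment problem, so the assignment problem is CC-hard.

The known algorithms work through the magnitudes of the costs one after another. Goldberg and Tarjan [11] measure the error of a circulation by the minimum mean cost of a residual cycle. Their algorithm decreases this error geometrically, and each sufficiently large decrease fixes the flow on another arc. Parallel scaling algorithms likewise use a number of phases that grows with log C [10, 19]. Strongly polynomial algorithms replace this number by one that grows with the size of the network [14, 18].

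We determine how much of the difficulty is due to the spread of the magnitudes. Call a flow *ε-accurate* if it becomes optimal after each cost c(a) is changed by at most ε|c(a)|. This is the componentwise backward error of numerical analysis. It requires much more than a good objective value, which can be achieved while ignoring all the small costs. Our results are as follows.

1. With unit capacities, binary costs, and 1/ε in unary, an ε-accurate flow can be computed in CC (Theorem 4.4). The task is CC-hard already for ε = 1/3 (Theorem 5.2). Thus it can be solved in NC if and only if stable marriage can, and it is P-hard only if CC = P.
2. Deciding whether an edge belongs to the lexicographically first *perfect* matching of a bipartite graph is CC-complete (Theorem 5.2).
3. Fix any feasible unit-capacity network and any signs and binary exponents for its costs. For a fraction at least 1 − 5m/2^β of all choices of mantissas with at least β bits after the leading one, the algorithm with ε = 1/(n2^β) finds the exact optimum (Theorem 5.3). This computation is in CC when β = O(log n).
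4. With binary capacities the approximate problem is P-hard, even if the costs are at most n in absolute value and both costs and capacities may be perturbed by a fraction 1/(2n) (Theorem 5.4).

We know of no earlier upper bound better than P for the problems in (1) and (2). We do not settle the exact problem for arbitrary binary costs. Our results do show that, unless CC = P, a P-hardness proof for it must use cycles whose arc costs cancel to superpolynomial relative precision.

The starting point is classical. Crawford and Knoer [7] observed that an auction with discrete prices is a form of the deferred acceptance algorithm of Gale and Shapley [9]. Bertsekas [3] developed auctions as algorithms for the assignment problem. The description of deferred acceptance as a monotone iteration appears in [6, 8, 20].

With equally spaced prices, however, binary costs require exponentially many price levels. We use floating-point prices instead, and we hold the price of one vertex, the *root*, at zero. The resulting flow may be poor far from the root, but every residual cycle through the root is nearly nonnegative on its own scale. We run one auction for each root. The standard device of a small strictly convex term in the costs forces all these auctions to approximate one common optimum near their roots.

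Section 2 contains definitions. Section 3 analyzes a single auction, and Section 4 combines the auctions. Section 5 proves the completeness and exactness results, and Section 6 contains remarks.

## 2. Flows, Relative Accuracy, and Comparator Circuits

Let G = (V, E) be a directed multigraph without loops. Each arc a has an integer *cost* c(a), and each vertex v has an integer *demand* d(v). A *flow* is a function f: E → {0, 1} whose net inflow at each vertex v is d(v). Circulations are the case d = 0, and perfect matchings in bipartite graphs are obtained with demands ±1. We assume that a flow exists. The assumption is harmless, because the output of our algorithm can be checked for feasibility in logarithmic space. If all costs are zero, we put C = 1.

Given a flow f, each arc a yields one *residual arc*. If f(a) = 0, it is a itself, with cost c(a). If f(a) = 1, it is the reversal of a, with cost −c(a). A *residual cycle* is a simple directed cycle of residual arcs. For such a cycle Γ, we write c(Γ) for the sum of its arc costs and |c|(Γ) for the sum of their absolute values. We use three standard facts.

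**THEOREM 2.1** [1].

(a) *A flow has minimum cost if and only if no residual cycle has negative cost.*

(b) *An integer function on the arcs with zero net inflow at every vertex is a sum of at most m simple cycles with positive integer weights. These cycles traverse arcs of positive value forward and arcs of negative value backward, and use no other arcs.*

(c) *Every function E → [0, 1] that meets the demands is a convex combination of flows.*

A flow is *ε-accurate* if it has minimum cost for some real cost function c′ satisfying |c′(a) − c(a)| ≤ ε|c(a)| for all a. The following lemma is the relative counterpart of the characterization of ε-optimality by cycle means [11, Theorem 3.3].

**LEMMA 2.2.** *A flow f is ε-accurate if and only if c(Γ) ≥ −ε|c|(Γ) for every residual cycle Γ.*

PROOF. If f is optimal for c′, then 0 ≤ c′(Γ) ≤ c(Γ) + ε|c|(Γ). Conversely, put c′(a) = c(a) + ε|c(a)| when f(a) = 0, and c′(a) = c(a) − ε|c(a)| when f(a) = 1. Then c′(Γ) = c(Γ) + ε|c|(Γ) for every residual cycle, and Theorem 2.1(a) applies. □

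A *comparator* maps two bits x, y to the two bits x ∨ y, x ∧ y. A *comparator circuit* is an acyclic circuit of comparators in which each input bit and each gate output is used at most once. CC is the class of languages reducible in logarithmic space to the following problem: given a comparator circuit and its input bits, find the value of a designated output. A function is *in CC* if its output length is polynomially bounded and its length and bits can be determined in CC.

**THEOREM 2.3** [6, 16, 20].

(a) *The functions in CC include those computable in logarithmic space and are closed under composition.*

(b) *It is CC-complete to decide whether a given pair belongs to the man-optimal stable marriage.*

(c) *It is CC-complete to decide whether a given edge of a bipartite graph belongs to the maximal matching found by scanning the edges greedily in lexicographic order.*

## 3. An Auction with Floating-Point Prices

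Say that an arc a is *held* by its tail if f(a) = 0 and by its head if f(a) = 1. The residual arc then points away from the holder. Define the *quota* q(v) to be the out-degree of v plus d(v). An assignment of each arc to one of its ends is a flow exactly when every vertex v holds q(v) arcs. Since a flow exists, every vertex set S satisfies

$$\#\{\text{arcs with both ends in } S\} \;\le\; \sum_{v\in S} q(v) \;\le\; \#\{\text{arcs with an end in } S\}. \tag{1}$$

The vertices will bid for the arcs. Fix a root r and an integer *precision* k ≥ 8n, and let

$$L = \{\, s\,2^j : s, j \text{ integers},\ |s| \le 2k,\ j \ge 0 \,\}.$$

For an integer z, let ρ(z) be the least element of L strictly greater than z. Then

$$\rho(z) \le z + 1 + |z|/k. \tag{2}$$

Indeed, if |z| < 2k then z + 1 ∈ L. Otherwise choose j with k2^j ≤ |z| < 2k·2^j. The next multiple of 2^j above z lies in L and is at most z + |z|/k.

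**LEMMA 3.1.** *Let l ≤ n, and let x₀, …, x_l and c₁, …, c_l be integers with x_i ≤ ρ(x_{i−1} + c_i) for 1 ≤ i ≤ l. Put M = |x₀| + Σ|c_i|. Then*

$$x_l \le x_0 + \sum_{i=1}^{l} c_i + 2l\,(1 + M/k).$$

PROOF. Put e = 1 + M/k and s_i = x₀ + c₁ + ⋯ + c_i, so that |s_i| ≤ M. We show by induction that x_i ≤ s_i + 2ie. The right side of (2) is nondecreasing in z, and x_{i−1} + c_i ≤ s_i + 2(i − 1)e. Hence

$$x_i \le s_i + 2(i-1)e + 1 + \frac{M + 2(i-1)e}{k} \le s_i + 2ie,$$

because 2(i − 1) ≤ k. □

Let R be the least power of two that is at least 5nC. The *levels* are the elements of L in [−R, R]. There are O(k log(nC)) of them.

A *bid* consists of an arc, one of its ends, and a level. Each vertex v ≠ r has a list with one bid for each incident arc at each level, arranged in nondecreasing order of level. The root has one bid for each incident arc, at level 0.

A bid for arc a at level x has *value* x + c(a) if it comes from the tail of a, and value x if it comes from the head. Each arc ranks its bids by value, higher values first, and breaks ties in a fixed order.

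The bids of the root are always *made*. Initially no other bid is made. The auction repeats two steps until nothing changes.

*Step 1 [reject].* A made bid is *rejected* if a higher-ranked bid for the same arc has been made.

*Step 2 [bid].* Each vertex v ≠ r counts its rejected bids. If there are J of them, v makes the first q(v) + J bids on its list, or the whole list if it is shorter.

Both steps are monotone, so the set of made bids only grows. If there are B bids in all, this set is final after B rounds.

**LEMMA 3.2.** *If k is given in unary, the final set of made bids can be computed in CC.*

PROOF. Represent each bid by a bit saying whether it is made.

For Step 1, take the bids for an arc from the highest rank down, and keep a running bit that is initially 0. Feed the running bit and the bit of the next bid into a comparator. The OR output is the new running bit, and the AND output says whether the bid is rejected.

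For Step 2, feed q(v) ones and the rejection bits of v into a sorting network that puts the ones first. Its ith output says whether the ith bid of v is made. Fresh ones represent the bids of the root.

No bit is used twice, so B copies of this construction in series form a comparator circuit. To write the circuit down, one needs only to count and to add and compare binary integers. This takes logarithmic space. □

Now consider the final state. If some bid for an arc has been made, exactly one such bid is not rejected, and its maker *holds* the arc. By Step 2, a vertex v ≠ r holds at most q(v) arcs, and it holds fewer only if it has made every bid on its list.

Put p(r) = 0. For v ≠ r, let the *price* p(v) be the level of the last bid made by v, or −R if v has made none. Direct each held arc from its holder v to its other end w, and write c(v, w) for the cost of this residual arc. Paths below consist of such arcs.

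**LEMMA 3.3.**

(a) *If (v, w) is a residual arc and p(w) > −R, then p(w) ≤ ρ(p(v) + c(v, w)).*

(b) *Every vertex reachable from a vertex of price −R has negative price.*

(c) *Every vertex reachable from r has price less than R.*

PROOF. (a) The winning bid of v has level at most p(v). If w has bid for the same arc at level x, comparing the two values gives x ≤ p(v) + c(v, w), whichever end of the arc v is. If w = r, take x = 0. Otherwise w has made all its bids below level p(w), and we take x to be the predecessor of p(w) in L. In both cases the claim follows.

(b) Take a simple path from a vertex of price −R, and discard the part before its last vertex of that price. By (a) and Lemma 3.1, the price at the end of the path is at most

$$-R + nC + 2n + (R + nC)/4 < 0.$$

(c) Take a simple path from r. If it meets a vertex of price −R, apply (b). Otherwise (a) and Lemma 3.1 bound the price at its end by nC + 2n + nC/4 < R. □

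**THEOREM 3.4.** *The auction produces a flow. Every residual cycle Γ of this flow that passes through r and has l arcs satisfies*

$$c(\Gamma) \ge -2l\,\bigl(1 + |c|(\Gamma)/k\bigr).$$

PROOF. Suppose some v ≠ r holds fewer than q(v) arcs. Then q(v) > 0, so v has an incident arc by (1). It has exhausted its list, so p(v) = R. Let S be the set of vertices from which v is reachable. By Lemma 3.3, S contains neither r nor a vertex of price −R. Thus every vertex of S has bid for all its incident arcs, and all these arcs are held. By the definition of S, their holders lie in S. But the vertices of S together hold fewer arcs than the sum of their quotas, contrary to (1). Hence every v ≠ r holds exactly q(v) arcs.

Suppose next that some arc is not held. Neither of its ends has bid for it, so both have price −R. Let S be the set of vertices reachable from these two ends. By Lemma 3.3(b), r ∉ S. Every arc held by a vertex of S has both ends in S, and so does the unheld arc. The number of arcs inside S therefore exceeds the sum of the quotas, again contrary to (1).

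Thus all arcs are held. The quotas sum to m, so r also holds its quota, and we have a flow.

By Lemma 3.3(b), no vertex on a residual cycle through r has price −R. Apply Lemmas 3.3(a) and 3.1 once around the cycle, with x₀ = x_l = p(r) = 0. □

## 4. Combining the Auctions

Auctions with different roots can produce unrelated flows. To make them agree, we replace each arc by many parallel copies with slightly increasing costs. Let

$$t = \lceil 1/\epsilon \rceil, \qquad Q = 8m^2 + 1, \qquad k = 2n(2t+1)Q, \qquad h(a) = n|c(a)| + 1.$$

The *expanded network* has the same vertices as G, with all demands multiplied by Q. Each arc a is replaced by copies a₁, …, a_Q with costs

$$\hat c(a_j) = 2ntQ\,c(a) + j\,h(a).$$

This network has a flow, and

$$|\hat c(a_j)| \le (2t+1)Q\,h(a). \tag{3}$$

The algorithm has three steps.

*Step 1 [estimate].* For each vertex r, run the auction on the expanded network with root r and precision k. For each arc a of G, let y(a) be the number of copies of a that carry flow in the auction rooted at the tail of a.

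*Step 2 [fix arcs].* Call a *low* if y(a) ≤ 4m and *high* if y(a) ≥ Q − 4m. Set f(a) = 0 on the low arcs and f(a) = 1 on the high arcs.

*Step 3 [complete].* Delete the fixed arcs and adjust the demands. Find a flow in the remaining network by one auction with all costs zero.

For the analysis, fix a minimum-cost flow g\* of the expanded network, and let x\*(a) be the number of copies of a that it uses.

**LEMMA 4.1.** *For every arc a, |y(a) − x\*(a)| ≤ 4m.*

PROOF. Let r be the tail of a, and let g be the flow produced with root r. For each arc b, let x(b) be the number of copies of b used by g. Thus x(a) = y(a).

Suppose |x\*(a) − x(a)| > 4m. By Theorem 2.1(b), applied to x\* − x, there is a simple cycle Γ through a with weight at least 5. That is, x\*(b) ≥ x(b) + 5 on its forward arcs, and x\*(b) ≤ x(b) − 5 on its backward arcs. Write h(Γ) for the sum of h over its arcs.

On a forward arc b, the flow g has an unused copy of index at most x(b) + 1, and g\* has a used copy of index at least x(b) + 5. On a backward arc b, the flow g has a used copy of index at least x(b), and g\* has an unused copy of index at most x(b) − 4. In either case the costs of the two corresponding residual arcs sum to at most −4h(b).

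These copies form a residual cycle Γ₁ of g through r and an oppositely directed residual cycle Γ₂ of g\*, with

$$\hat c(\Gamma_1) + \hat c(\Gamma_2) \le -4h(\Gamma).$$

Since g\* is optimal, ĉ(Γ₂) ≥ 0. Hence ĉ(Γ₁) ≤ −4h(Γ).

On the other hand, the length l of Γ is at most n and at most h(Γ). Theorem 3.4 and (3) give

$$\hat c(\Gamma_1) \ge -2l - \frac{2n(2t+1)Q}{k}\,h(\Gamma) \ge -3h(\Gamma),$$

a contradiction. □

**LEMMA 4.2.** *Some flow of G is 0 on all low arcs and 1 on all high arcs.*

PROOF. By Theorem 2.1(c), x\*/Q is the expectation of a random flow. By Lemma 4.1, x\*(a) ≤ 8m on low arcs and x\*(a) ≥ Q − 8m on high arcs. The expected number of fixed arcs on which the random flow has the wrong value is therefore at most 8m²/Q < 1. □

**LEMMA 4.3.** *Every flow f that is 0 on all low arcs and 1 on all high arcs is ε-accurate.*

PROOF. If f(a) = 0, then a is not high, so x\*(a) < Q by Lemma 4.1. Likewise, f(a) = 1 implies x\*(a) > 0. Thus every residual cycle Γ of f lifts to a residual cycle of g\*. The lifted cycle has nonnegative cost, so

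$$0 \le 2ntQ\,c(\Gamma) + Q\,h(\Gamma).$$

If c(Γ) < 0, then |c|(Γ) ≥ 1, and h(Γ) ≤ n|c|(Γ) + n ≤ 2n|c|(Γ). It follows that c(Γ) ≥ −|c|(Γ)/t. Now apply Lemma 2.2. □

**THEOREM 4.4.** *There is a function in CC that, given a feasible unit-capacity network with binary costs and given ⌈1/ε⌉ in unary, returns an ε-accurate flow.*

PROOF. By Lemma 4.2, the network in Step 3 is feasible, so by Theorem 3.4 the last auction finds a flow. The combined flow is ε-accurate by Lemma 4.3.

The auctions of Step 1 are independent of one another, and by Lemma 3.2 their joint output is a function in CC. The same holds for the auction of Step 3. All other work takes logarithmic space. The algorithm is thus a composition of a fixed number of functions in CC, and Theorem 2.3(a) applies. □

## 5. Exact Solutions and Completeness

Let f\* be a minimum-cost flow. Define its *margin* to be the least value of c(Γ)/|c|(Γ) over its residual cycles of positive cost, or infinity if there are none. The margin measures cancellation among the costs and puts no bound on their range. When the optimum is unique, it is a measure of stability under multiplicative perturbations, in the sense of Bilu and Linial [4].

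**LEMMA 5.1.** *If some minimum-cost flow has margin greater than ε, then every ε-accurate flow has minimum cost.*

PROOF. Let f\* be such a minimum-cost flow, and let f be ε-accurate. Decompose f − f\* into residual cycles of f\*. The reversal of each such cycle Γ is residual for f, so c(Γ) ≤ ε|c|(Γ) by Lemma 2.2. By the assumption on the margin, none of these cycles has positive cost. □

By Theorem 4.4, instances with inverse-polynomial margin can therefore be solved exactly in CC. A reduction from the circuit value problem that produced only such instances would imply CC = P.

Suppose the edges e₁, …, e_m of a bipartite graph are given in order. The *lexicographically first perfect matching* is the perfect matching whose incidence vector is lexicographically greatest.

**THEOREM 5.2.** *Deciding whether a given edge belongs to the lexicographically first perfect matching of a bipartite graph is CC-complete. Finding a (1/3)-accurate solution of an assignment problem with binary costs is CC-hard.*

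PROOF. Give e_i the cost −3^{m−i}. The lexicographically first perfect matching is then the unique optimum. Consider a residual cycle of positive cost. Its term of largest magnitude is some +3^j, and the magnitudes of its other terms sum to some s < 3^j/2. Its ratio is at least (3^j − s)/(3^j + s) > 1/3. By Lemma 5.1, every (1/3)-accurate solution is the lexicographically first perfect matching. Theorem 4.4 gives membership in CC.

For hardness, take a bipartite graph H. Add a second copy of H with its sides exchanged, and join each vertex to its copy. Every matching of H extends to a perfect matching of the new graph without using further edges of H: repeat it in the copy, and match each remaining vertex to its twin.

List the edges of H first, in lexicographic order. The lexicographically first perfect matching then restricts to the greedy maximal matching of H. Both hardness claims follow from Theorem 2.3(c). □

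The next theorem shows that small margins are rare. Its proof is the usual isolation argument [2, 17], applied to each arc on the scale of its own cost.

**THEOREM 5.3.** *Fix a feasible unit-capacity network and an integer β ≥ 1. For each arc a, fix a sign and integers j_a ≥ 0 and b_a ≥ β. Let c(a) = ±s_a2^{j_a}, where the integers s_a are independent and uniform in [2^{b_a}, 2^{b_a+1}). Put ε = 1/(n2^β). With probability at least 1 − 5m/2^β, there is only one ε-accurate flow, and it is the minimum-cost flow.*

PROOF. Put γ = 2^{−β}. Consider an arc a on which not all flows agree. The least cost of a flow with f(a) = 1, minus the least cost of a flow with f(a) = 0, has the form c(a) − θ_a, where θ_a depends only on the other costs.

Given θ_a, the inequality |c(a) − θ_a| ≤ γ|c(a)| confines s_a to an interval of length 4γ2^{b_a}. It therefore has probability at most 4γ + 2^{−b_a} ≤ 5γ. With probability at least 1 − 5mγ, it holds for no arc. Assume that this is the case.

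Let f\* be optimal and let f ≠ f\* be a flow. Take a cycle Γ in a decomposition of f − f\*, and let a be an arc of Γ with the largest |c(a)|. Changing f\* along Γ changes its value on a, so

$$c(\Gamma) \ge |c(a) - \theta_a| > \gamma\,|c(a)| \ge \epsilon\,|c|(\Gamma).$$

The reversal of Γ is residual for f. By Lemma 2.2, f is not ε-accurate. □

Finally, we show that relative errors do not make large capacities easier in the way that they make large costs easier. In the next theorem a circulation is real-valued and lies between zero and the capacity on each arc. As in [12], the capacities decrease geometrically along a circuit.

**THEOREM 5.4.** *The following task is P-hard. Given a network with binary capacities and integer costs of absolute value at most n, find a circulation that has minimum cost after each capacity and each cost is changed by at most a fraction ε = 1/(2n) of its magnitude.*

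PROOF. The circuit value problem is P-complete for monotone circuits in which every wire joins consecutive layers, layer 0 consists of the inputs, and layers 1, …, D alternate between OR gates and AND gates, beginning with OR [13]. We may take the output gate to be in layer D.

Delete the false inputs. Working upward, call a node *open* if none of its predecessors is open, and *closed* otherwise. By induction, an OR gate is open exactly when it is false, and an AND gate is open exactly when it is true. It suffices to determine whether the output gate is open.

Add a vertex z, and let n be the resulting number of vertices, so that n ≥ D + 1. Join each node v of layer i to z by an arc of cost 0 and capacity u(v) = (4n)^{D−i}. This arc leaves z if i is even and enters z if i is odd. Replace each wire between layers i − 1 and i by an arc from its even end to its odd end, with capacity (4n)^D and cost −(D + 1 − i). In any circulation, the flow between v and z equals the total flow on the wires at v.

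Consider any allowed perturbation. Write u′ for the new capacities, and call the negation of a new cost a *profit*. For an open node v, put π(v) = 0. For a closed node v, choose a most profitable wire joining it to an open predecessor. Let π(v) be the profit of this wire, and send u′(v) units along it.

An open node of layer i then carries at most n·(3/2)(4n)^{D−i−1} units, which is less than its perturbed capacity. The wire capacities are also respected. We obtain a circulation of profit Σπ(v)u′(v).

Now consider a wire from a node x in layer i − 1 to a node v in layer i. If x is open, then v is closed, and the profit of the wire is at most π(v). If x is closed, then

$$\pi(x) \ge (1-\epsilon)(D+2-i) > (1+\epsilon)(D+1-i),$$

so the profit of the wire is strictly less than π(x). Every profit is thus at most π(x) + π(v), and no circulation has profit greater than Σπ(v)u′(v).

An optimal circulation must attain this bound. It therefore saturates the arc between z and each closed node, and it uses no wire whose predecessor end is closed. Hence the output gate carries flow if and only if it is closed. □

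## 6. Remarks

Theorem 4.4 extends to integer capacities written in unary. Replace each arc by parallel unit arcs and compute an ε-accurate flow. The copies of an arc may appear to need different perturbations, but they do not. Take optimal dual prices for the perturbed costs, and reduce the original costs by these prices. Wherever the reduced cost of a has magnitude at most ε|c(a)|, change c(a) so as to make it zero. All other arcs already satisfy complementary slackness.

The main open problem is still the exact one. Two features of binary costs could make it sequential: the costs can have many magnitudes, and they can cancel around a cycle. The first accounts for exactly the power of CC. Our method does not handle the second, because a price with O(log n) significant bits loses a small term that is added between two large terms that later cancel. Exact ties can cause this effect. For example, we do not know whether rank-maximal matchings, in which many edges share each priority, can be found in CC.

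The proof also relies on the integrality of the flow polytope, and it has no counterpart of the odd-set constraints of nonbipartite matching. We do not know whether the lexicographically first perfect matching problem is in CC for general graphs.

## References

1. AHUJA, R. K., MAGNANTI, T. L., AND ORLIN, J. B. *Network Flows: Theory, Algorithms, and Applications.* Prentice-Hall, 1993.
2. BEIER, R., AND VÖCKING, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput. 35* (2006), 855–881.
3. BERTSEKAS, D. P. The auction algorithm: A distributed relaxation method for the assignment problem. *Ann. Oper. Res. 14* (1988), 105–123.
4. BILU, Y., AND LINIAL, N. Are stable instances easy? *Combin. Probab. Comput. 21* (2012), 643–660.
5. CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., AND SACHDEVA, S. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022.
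6. COOK, S. A., FILMUS, Y., AND LÊ, D. T. M. The complexity of the comparator circuit value problem. *ACM Trans. Comput. Theory 6*, 4 (2014), Article 15.
7. CRAWFORD, V. P., AND KNOER, E. M. Job matching with heterogeneous firms and workers. *Econometrica 49* (1981), 437–450.
8. FLEINER, T. A fixed-point approach to stable matchings and some applications. *Math. Oper. Res. 28* (2003), 103–126.
9. GALE, D., AND SHAPLEY, L. S. College admissions and the stability of marriage. *Amer. Math. Monthly 69* (1962), 9–15.
10. GOLDBERG, A. V., PLOTKIN, S. A., AND VAIDYA, P. M. Sublinear-time parallel algorithms for matching and related problems. *J. Algorithms 14* (1993), 180–213.
11. GOLDBERG, A. V., AND TARJAN, R. E. Finding minimum-cost circulations by canceling negative cycles. *J. ACM 36*, 4 (1989), 873–886.
12. GOLDSCHLAGER, L. M., SHAW, R. A., AND STAPLES, J. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci. 21* (1982), 105–111.
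13. GREENLAW, R., HOOVER, H. J., AND RUZZO, W. L. *Limits to Parallel Computation: P-Completeness Theory.* Oxford Univ. Press, 1995.
14. KARCZMARZ, A., AND PILARSKI, P. Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171, 2026.
15. KARP, R. M., UPFAL, E., AND WIGDERSON, A. Constructing a perfect matching is in random NC. *Combinatorica 6* (1986), 35–48.
16. MAYR, E. W., AND SUBRAMANIAN, A. The complexity of circuit value and network stability. *J. Comput. Syst. Sci. 44* (1992), 302–323.
17. MULMULEY, K., VAZIRANI, U. V., AND VAZIRANI, V. V. Matching is as easy as matrix inversion. *Combinatorica 7* (1987), 105–113.
18. ORLIN, J. B. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res. 41* (1993), 338–350.
19. ORLIN, J. B., AND STEIN, C. Parallel algorithms for the assignment and minimum-cost flow problems. *Oper. Res. Lett. 14* (1993), 181–186.
20. SUBRAMANIAN, A. A new approach to stable matching problems. *SIAM J. Comput. 23* (1994), 671–700.
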